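# The Number of Gates Needed for Flow Control in Resin Transfer Moulding

Claude

*Autonomous unpublished manuscript*

## Abstract

In resin transfer moulding, the preform must be saturated before the resin reaches the vent, even though its permeability changes from part to part. Recent simulations suggest that flow control is limited mainly by the gates available. We ask how many gates are enough. For a planar mould with an interior vent, and all permeability fields with eigenvalues in $[1,\lambda]$, we determine up to constant factors the least number of gates that guarantees a small dry area $\varepsilon$. For $\lambda\ge2$ it is of order $\lambda(\log\lambda)^2\log(1/\varepsilon)$. A timed opening sequence without sensors attains this order, and knowing the permeability in advance does not improve it. For $\lambda$ close to one, advance knowledge matters. It reduces the number of gates per unit of $\log(1/\varepsilon)$ to order $\lambda-1$, whereas the best online controller needs order $1/|\log(\lambda-1)|$, even if it knows the wetted preform exactly. An offline controllability test can therefore underestimate the gate requirement by an arbitrarily large factor.

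## 1 Introduction

In resin transfer moulding (RTM), resin enters a closed mould through gates and flows through a fibre preform towards a vent. Whatever is still dry when the resin arrives at the vent remains as a defect. The permeability is not reproducible, notably because of race tracking along highly permeable channels. The gates, however, are fixed when the mould is made, and must serve every preform that is later placed in it.

Gate control has a long history. Sequential injection through several ports was studied by Chan and Morgan [2] and by Kang et al. [3]. Liu et al. [4] used gate switching to prevent dry spots, and Sozer et al. [5] selected gate actions from sensor readings. Gokce and Advani studied the limited ability of a gate to influence a distant front [6] and the numerical placement of gates and vents [7]. These studies treat particular moulds and collections of disturbances.

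The mathematical model is a Hele-Shaw problem, which time integration converts into an obstacle problem [8, 9]. For a homogeneous medium, Richardson's moment identities [10] describe the filled region through the cumulative injections. Entov and Etingof [11] located the point at which a bubble disappears as an extremum of a potential. For measurable coefficients, Blank and Hao [12] proved quadratic growth and nondegeneracy, with constants depending on the ellipticity bounds.

Closest to the present work is the study of Wright et al. [1]. They proved that the filled region depends only on the time-averaged gate pressures. This allowed them to test each race-tracking scenario for controllability with its permeability known. In their example, 51 of 100 scenarios passed the test and their online controller filled 42. They identified the number and position of the gates as the main limitation. Two questions follow. *How many gates make every scenario controllable? Are that many still enough when the permeability is revealed only as the resin advances?*

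We answer both questions, with upper and lower bounds that match in the tolerance and in the permeability contrast. We know of no earlier bound in either direction that is uniform over a class of permeability fields. The analytical tools are classical. The new elements are the layouts and the preforms that show them to be optimal.

The paper is organised as follows. Section 2 describes the model and the two kinds of controller. Section 3 states the result and the control strategies. Section 4 presents the adverse preforms and completes the count, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Mathematical Modelling

### 2.1 Governing equations

Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain with a point vent at the origin. We write $B_r=B(0,r)$ and choose the unit of length so that $\overline B_5\subset D$. Viscosity and porosity are normalised to one. Positive constants $c,C$ may change between occurrences and depend only on $D$. We write $\asymp$ for equality up to such constants.

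A preform of *contrast* at most $\lambda$ is an element of
$$\mathcal K_\lambda=\{K:D\to\mathbb R^{2\times2}\text{ measurable and symmetric}:\ I\le K\le\lambda I\}.$$
Put $L=\nabla\cdot(K\nabla)$. Equations on $D$ are understood weakly, with no flux through the walls.

The resin obeys Darcy's law, and its pressure vanishes in the dry region. Integrating in time as in [1, Appendix A], the time-integrated pressure $u\in H^1(D)$ and the saturation $\psi$ satisfy
$$Lu=\psi-m,\qquad u\ge0,\qquad 0\le\psi\le1,\qquad u(1-\psi)=0. \tag{1}$$
The *injection* $m$ records the resin delivered so far. It is a non-negative measure in $H^1(D)^*$, carried by the gates, with total mass $|m|<|D|$.

Each injection has a unique *state* $(u,\psi)$, and $u$ increases with $m$ (Lemma 6). The wetted region is $\{\psi>0\}$, and the dry area is
$$\Psi=\int_D(1-\psi)=|D|-|m|. \tag{2}$$
The function $u$ is continuous away from the gates. We say that the vent is *dry* if $u(0)=0$.

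### 2.2 Gates and controllers

A *layout* consists of finitely many gates $\overline B(z_j,\rho_j)\cap\overline D$. The radii are arbitrary, but the discs $B(z_j,2\rho_j)$ must be disjoint and must not contain the vent. Some restriction on shape is necessary, since otherwise an entire network of feed lines could be counted as one gate.

Gates may be shut, but they may not withdraw resin, since they would then be additional vents. The lower bounds below allow any distribution of inflow over each gate. The upper bounds use only one pressure or one flow rate per gate.

We use injected volume as the clock. Given a tolerance $\varepsilon>0$, a *filling* is a non-decreasing family of injections $m_t$ with $|m_t|=t$, for $0\le t\le T=|D|-\varepsilon$. It is *successful* if the vent is still dry at time $T$.

An *online strategy* assigns a filling $m^K$ to every $K\in\mathcal K_\lambda$, subject to one condition:

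*If $K'=K$ a.e. on the region wetted by $m^K_t$ in the preform $K$, then $m^{K'}_s=m^K_s$ for all $s\le t$.*

The controller may thus know the wetted preform exactly. This includes every deterministic controller based on pressure, flow-rate or flow-front measurements.

Let $N_{\rm off}(\varepsilon,\lambda)$ be the least size of a layout on which every $K\in\mathcal K_\lambda$ has a successful filling. This is the analogue of requiring every scenario to pass the test of [1]. Let $N_{\rm on}(\varepsilon,\lambda)$ be the least size of a layout on which one online strategy succeeds for every $K\in\mathcal K_\lambda$. Both numbers are non-decreasing in $\lambda$, and $N_{\rm off}\le N_{\rm on}$.

## 3 Offline and Online Gate Requirements

### 3.1 The number of gates

**Theorem 1 (Gate requirement).** *There is $\varepsilon_0>0$, depending only on $D$, such that the following holds whenever $0<\varepsilon\le\varepsilon_0\lambda^{-2}$. If $\lambda\ge3/2$, then*
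$$N_{\rm off}(\varepsilon,\lambda)\asymp N_{\rm on}(\varepsilon,\lambda)\asymp\lambda(\log\lambda)^2\log\frac1\varepsilon .$$
*If $\lambda=1+\eta$ with $0<\eta\le1/2$, then*
$$N_{\rm off}(\varepsilon,\lambda)\asymp1+\eta\log\frac1\varepsilon,\qquad N_{\rm on}(\varepsilon,\lambda)\asymp1+\frac{\log(1/\varepsilon)}{\log(1/\eta)} .$$

For every $\lambda>1$, the best guaranteed dry area therefore decreases exponentially with the number of gates, and no faster. For small $\eta$, the ratio $N_{\rm on}/N_{\rm off}$ is of order $1/(\eta\log(1/\eta))$ as $\varepsilon\to0$.

### 3.2 A timed cascade

At high contrast, the optimal order is attained by sequential injection on a graded layout. Below, $c_0$ is the constant of Lemma 7 and $c$ is sufficiently small.

**Algorithm 1 (Timed cascade).**

1. Set $\delta^2=c/(\lambda\log^2(2\lambda))$. Let $n$ be the least integer with $4^{1-n}\pi\le\varepsilon$.
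2. Take the maximal dyadic squares whose side is at most $\delta$ times their distance from the vent. Keep those that lie in $D$ and meet $\{|x|\ge2^{-n}\}$.
3. At the centre of each square, place a gate whose radius is one fifth of the side.
4. For $k=0,\dots,n$, hold at unit pressure all gates whose squares meet $\{|x|\ge2^{-k}\}$, for the physical time $\sigma_k=c_04^{-k-1}/(\lambda\log(2\lambda))$. Keep the other gates shut.

**Proposition 2.** *Let $\lambda>1$ and $\varepsilon\le1/2$. Algorithm 1 is an online strategy with at most $C\lambda\log^2(2\lambda)\log(1/\varepsilon)$ gates. For every $K\in\mathcal K_\lambda$ it ends with a dry vent and $\Psi\le\varepsilon$.*

The two logarithms of the contrast have different origins. Resin needs a time of order at least $r^2/(\lambda\log\lambda)$ to travel a distance $r$. Closing the gaps between gates of spacing $h$ takes a time of order at most $h^2\log\lambda$. Equating these times gives the spacing $h=\delta r$. Appendix A contains the proof.

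### 3.3 Steering with rings of gates

At low contrast, most length scales need no gates. We use a fixed number of outer gates and widely separated rings of five gates around the vent. The volumes delivered by the rings correct the position and elongation of the shrinking dry spot.

**Proposition 3.** *For sufficiently small $\eta$ and all $\varepsilon\le1/2$,*
$$N_{\rm off}(\varepsilon,1+\eta)\le C+C\eta\log\frac1\varepsilon,\qquad N_{\rm on}(\varepsilon,1+\eta)\le C+C\,\frac{\log(1/\varepsilon)}{\log(1/\eta)}.$$

An informed controller can cancel every displacement of the dry spot in advance, using the outermost ring. It needs further rings only for the slowly accumulating elongation. An online controller corrects displacements after they occur, so its rings are closer together. Both constructions are in Appendix B.

## 4 Adverse Preforms

### 4.1 Strong race tracking

Both logarithms in the cascade are necessary, even for isotropic preforms with only two permeability values.

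**Proposition 4.** *There are constants $A,\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, $r\le1/20$ and $h^2=Ar^2/(\lambda\log^2\lambda)$. Suppose that at most $(r/h)^2$ gate centres lie in $\{r/2<|x|<4r\}$. Then there is a preform with values in $\{I,\lambda I\}$ for which every state with a dry vent has $\Psi\ge ch^2$.*

The preform, built in Appendix C, has two parts. A *trap* of nested permeable shells runs between the gates and delays the wetting of its core by a factor $\log\lambda$. A *horn* narrows exponentially from the trap to the vent. It carries resin there faster than a straight channel, by another factor $\log\lambda$.

### 4.2 Weak variations

We use polar coordinates $(r,\theta)$ about the vent.

**Proposition 5.** *Let $\eta$ be sufficiently small. Suppose that no gate meets $\{r_1<|x|<r_2\}$, where $\sqrt\varepsilon\le r_1<r_2\le1$.*

*(i) If the preform $(1+\eta\cos^2\theta)I$ has a successful filling, then $\log(r_2/r_1)\le C/\eta$.*

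*(ii) If an online strategy succeeds on all of $\mathcal K_{1+\eta}$, then $\log(r_2/r_1)\le C\log(1/\eta)$.*

For (ii), we alter the preform inside the dry spot once it is too small for distant gates to move it back. The proofs are in Appendix D. Part (i) also shows that gates confined to the edge of the mould cannot achieve arbitrarily small tolerances, however many there are.

### 4.3 Counting the gates

*Proof of Theorem 1.* The upper bounds follow from Propositions 2 and 3.

For $\lambda\ge\lambda_0$, apply Proposition 4 with $r=8^{-i}$, $i\ge2$. The annuli are disjoint. Since $\lambda\log^2\lambda\le C\varepsilon^{-3/4}$, we have $ch^2>\varepsilon$ whenever $r^2\ge C\varepsilon^{1/4}$. Hence at least $c\log(1/\varepsilon)$ annuli each contain more than $\lambda\log^2\lambda/A$ centres.

For small $\eta$, observe that the values of $\log|x|$ on one gate lie in an interval of length at most $\log3$. Removing $N$ such intervals from $[\frac12\log\varepsilon,0]$ leaves at most $N+1$ gaps. Proposition 5 bounds the length of each gap. Together with $N\ge1$, this gives both lower bounds. Intermediate contrasts follow by monotonicity in $\lambda$. ∎

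## 5 Conclusion

We have determined the order of the number of gates needed to fill every preform of a given contrast. When the contrast is bounded away from one, sensing and estimation save at most a constant factor over a timer. When it is close to one, a layout can pass every scenario-by-scenario controllability test and yet admit no online controller that always succeeds. Better estimation of the wetted region cannot remove this gap.

These are worst-case statements over all measurable permeability fields. Feedback may be far more valuable for a small family of race-tracking channels, such as that of [1]. The constants have not been optimised, and the layouts use ever smaller gates near the vent. We have not treated vents on the wall, gates that withdraw resin, or three-dimensional moulds.

## A Proof of the cascade bound

We use the De Giorgi–Nash–Moser estimates [14, Chapter 8] and the following form of the Lewy–Stampacchia inequality [13]. Let $f\ge0$ be bounded, let $m\ge0$, and let $w$ minimise $\int(\frac12K\nabla w\cdot\nabla w+fw)-\langle m,w\rangle$ over $w\ge0$. Then $0\le Lw+m\le f$, with equality on the right where $w>0$. If $w$ is prescribed on a closed set, this holds off that set.

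**Lemma 6 (Comparison).** *Every injection has a unique state. If $v\ge0$ and $Lv\le1-m$, then $u\le v$. Along a filling, $u_t$ is non-decreasing and continuous in $t$, locally uniformly away from the gates.*

*Proof.* The functional above with $f=1$ is coercive on $\{w\ge0\}$ because $|m|<|D|$. This gives existence.

Testing with $(u-v)_+$, which is positive only where $\psi=1$, shows that this function is constant. It vanishes on $\{\psi<1\}$, which has positive measure. This proves comparison, and hence uniqueness and monotonicity.

For $s<t$, testing with $u_t-u_s$ gives $\|\nabla(u_t-u_s)\|_2^2\le\langle m_t-m_s,u_T\rangle$. This tends to zero with $t-s$, since $m_t-m_s\le m_T$ and $u_T$ is $m_T$-integrable. Both functions vanish on $\{\psi_T<1\}$, so $u_t$ is continuous in $H^1$. Interior Hölder estimates finish the proof. ∎

The next lemma is the usual nondegeneracy property, with its dependence on the contrast made explicit. The exponential weight is borrowed from Gaussian heat-kernel estimates [15].

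**Lemma 7 (Travel time).** *There is an absolute constant $c_0>0$ with the following property. Let $K\in\mathcal K_\lambda$, and let $g\in H^1(B(x_0,r))$ satisfy $0\le g\le c_0r^2/(\lambda\log2\lambda)$. Suppose that $Lg\ge1$ holds when tested with $\xi^2(g-k)_+$, for every $k\ge0$ and every Lipschitz $\xi$ vanishing on $\partial B(x_0,r)$. Then $g=0$ on $B(x_0,r/2)$.*

*Proof.* Take $x_0=0$ and $r=1$. Put $M=c_0/(\lambda\log2\lambda)$ and $g_k=(g-k)_+$. The hypothesis gives
$$\int|\nabla(\xi g_k)|^2+\int\xi^2g_k\le\lambda\int g_k^2|\nabla\xi|^2. \tag{3}$$
Choose $\xi=e^{a(1-|x|)}-1$ with $a=1/(16\lambda M)$, and let $y(k)=\int\xi^2g_k^2$. Then
$$-y'=2\int\xi^2g_k\le4\lambda a^2(y+\pi M^2),\qquad y(M)=0,$$
so $y(0)\le\pi M^2e^{a/4}$. Write $E(s)=\int_{B_s}g^2$. Since $\xi^2\ge e^{a/2}/4$ on $B_{3/4}$,
$$E(3/4)\le Ce^{-a/4}=C(2\lambda)^{-1/(64c_0)}.$$

Next use (3) with $k=0$ and two nested cut-offs. Nash's inequality $\|f\|_2^2\le C\|\nabla f\|_2\|f\|_1$ gives
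$$E(s')\le C\big(\lambda E(s)/(s-s')^2\big)^{3/2},\qquad \tfrac12\le s'<s\le\tfrac34 .$$
Thus $E_j=E(\frac12+2^{-j-2})$ satisfies $E_{j+1}\le C\lambda^{3/2}8^jE_j^{3/2}$. It tends to zero if $E_0\le c\lambda^{-3}$, which holds for small $c_0$. ∎

The second lemma uses Stampacchia's truncation method [16]. For the Dirichlet Laplacian its logarithm is unnecessary (see [17]). The trap of Appendix C shows that it is needed here.

**Lemma 8 (Closing time).** *Let $\mathcal V$ consist of the functions in $H^1(D)$ that vanish a.e. outside a set $U$. Suppose that $\|f\|_2\le h\|\nabla f\|_2$ on $\mathcal V$, where $h\le1$. Then the solution $\tau\in\mathcal V$ of $-L\tau=1$ satisfies $0\le\tau\le Ch^2\log(2+|U|/h^2)$, independently of $\lambda$.*

*Proof.* Put $\tau_k=(\tau-k)_+$, $y(k)=\int\tau_k$ and $V(k)=|\{\tau>k\}|=-y'(k)$. Testing with $\tau_k$ gives $\|\nabla\tau_k\|_2^2\le y$. The hypothesis and the embedding $W^{1,1}(D)\subset L^2(D)$ then give
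$$y^2\le V\|\tau_k\|_2^2\le CV\min(h^2,V)\,y.$$
Hence $y(0)\le Ch^2|U|$ and $-y'\ge c\max(y/h^2,\sqrt y)$. So $y$ falls below $h^4$ within an interval of length $Ch^2\log(2+|U|/h^2)$. It reaches zero within a further $Ch^2$. ∎

*Proof of Proposition 2.* We first describe one stage. Let $(u,\psi)$ be the current state, $G$ the union of the open gates, and $\sigma$ the duration. The increment $w$ of $u$ minimises
$$\int\tfrac12K\nabla w\cdot\nabla w+(1-\psi)w\quad\text{over }w\ge0\text{ with }w=\sigma\text{ on }G.$$
By truncation $w\le\sigma$, and $w$ also minimises over $w\ge\sigma\mathbf 1_G$. Hence $1-\psi-Lw$ is a non-negative measure, and its restriction to $G$ is the resin injected. The new saturation is $1$ on $G$ and $\psi+Lw$ elsewhere. By the Lewy–Stampacchia inequality, this is again a state.

Two stages with the same $G$ combine into one, since the sum of their increments satisfies the optimality conditions. This is the average-pressure principle of [1]. It follows that the injection increases with $\sigma$. Its mass is continuous in $\sigma$, because $w$ is continuous in $H^1$, once the dry part of $G$ itself has been filled. Finally, the optimality conditions involve $K$ only on $\{w>0\}$. The algorithm therefore defines an online strategy.

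Put $r=2^{-k}$. We claim that after stage $k$,
$$u=\psi=0\ \text{ on }B_{r/4},\qquad \psi=1\ \text{ outside }B_{2r}. \tag{4}$$
By induction, $B_{r/2}$ is dry before the stage, and it contains no open gate. Lemma 7, applied to $w$, gives the first assertion.

Let $U_k=\{r<|x|<5r\}$ for $k\ge1$, and $U_0=D\setminus\overline B_1$. Every point of $U_k$ lies within $C\delta r$ of an open gate of radius at least $c\delta r$. For $k=0$ this uses the interior cone condition. Apply Poincaré's inequality on discs of radius $C\delta r$ with bounded overlap, after extending across $\partial D$ when $k=0$. This verifies the hypothesis of Lemma 8 for $U=U_k\setminus G$ with $h=C\delta r$. Therefore
$$\tau\le C\delta^2r^2\log(1/\delta)\le\sigma_k/4 .$$

The function $g=(\sigma_k-w-2\tau)_+$ vanishes on $G$, and $L(\sigma_k-w-2\tau)\ge1$ in $U_k\setminus G$. Lemma 7 therefore applies on $B(x_0,r)$ whenever $2r\le|x_0|\le4r$, and $g=0$ on that annulus. For $k=0$, testing with $g\mathbf 1_{\{|x|>3\}}$ shows that $g=0$ further out as well. Where $g=0$ we have $w\ge\sigma_k/2>0$. For $k\ge1$, the region outside $B_{4r}$ is already saturated. This proves (4).

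The last stage leaves $\Psi\le4^{1-n}\pi\le\varepsilon$, and there are at most $C\delta^{-2}(n+1)$ gates. ∎

## B Proof of the ring bounds

By [18], there is $p>2$ such that solutions of $Le=\nabla\cdot F$ on $D$ satisfy $\|\nabla e\|_p\le C\|F\|_p$, uniformly for $K\in\mathcal K_2$. We normalise all such solutions by $e(0)=0$. Define
$$[F]_r=r^{-1-2/p}\|F\|_{L^p(D\cap B_r)},\qquad \|F\|_*=\sup_{r>0}[F]_r .$$
Morrey's inequality gives $|e(x)|\le C\|\nabla e\|_*|x|^2$.

The *ring* of radius $R$ consists of five gates of radius $R/10$, centred at $R$ times the fifth roots of unity. For $q\in\mathbb R^5$, let $m_R[q]$ spread the mass $q_j$ uniformly over gate $j$. For $e$ harmonic near the origin, its *jet* is $J_Re=(R\nabla e(0),R^2\nabla^2e(0))$. Jets form a space of dimension four.

**Lemma 9 (Steering).** *There is $R_0\in(0,1/2]$ such that the following holds for small $\eta$. Let $R\le R_0$, and let $K\in\mathcal K_{1+\eta}$ equal $I$ on $B_{2R}$. For every jet $J$ there is a unique $q$ with $\sum q_j=0$ for which the solution of $-Le=m_R[q]$ has $J_Re=J$. Moreover, $|q|\le C|J|$ and $\|\nabla e\|_p\le C|J|R^{2/p-1}$.*

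*Proof.* In complex notation, the logarithmic potential of $m_R[q]$ near the origin is
$$\Phi(x)=\text{const}+\frac1{2\pi}\operatorname{Re}\sum_{l\ge1}\frac{\hat q_l}{l}\Big(\frac xR\Big)^l,\qquad \hat q_l=\sum_jq_j\exp(-2\pi ijl/5). \tag{5}$$
The map $q\mapsto(\hat q_1,\hat q_2)$ is an isomorphism from zero-sum vectors onto $\mathbb C^2$.

Outside $B_{2R}$ we have $|\nabla\Phi|\le C|q|R/|x|^2$. The energy estimate therefore gives $\|\nabla(e-\Phi)\|_2\le C(\eta+R)|q|$. The same bound holds for $J_R(e-\Phi)$, since $e-\Phi$ is harmonic in $B_{2R}$. So $q\mapsto J_Re$ has a uniformly bounded inverse.

Finally, by Poincaré's inequality on $B_{2R}$, the measure $m_R[q]$ is the divergence of a field with $L^p$ norm at most $C|q|R^{2/p-1}$. ∎

*Proof of Proposition 3.* Place rings at the radii $R_k=2^{-nk}R_0$, $k\ge0$, where $n\ge1$ is chosen below. We first use all the rings and then discard the inner ones. Constants are independent of $n$.

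*Step 1: a reference solution.* Choose a smooth, radially non-decreasing $f$ that equals $|x|^2/4$ on $B_2$, is constant outside $B_3$, and satisfies $\Delta f\le1$. Let $\Phi_*$ be the logarithmic potential of $m_1[\mathbf 1]$, with $\mathbf 1=(1,\dots,1)$ and $\Phi_*(0)=0$. By (5), $|\nabla\Phi_*|\le C\min(|x|^4,|x|^{-1})$.

Take a cut-off $\chi$ that equals one on $B_3$ and is supported in $B_5$. For a small constant $a>0$, put
$$v=f+a\chi\sum_kR_k^2\,\Phi_*(x/R_k).$$
Then $v\ge c|x|^2$, $|\nabla v|\le C|x|$ and
$$\Delta v=1-\nu-\sum_km_{R_k}[aR_k^2\mathbf 1],$$
where $0\le\nu\le C$ and $\nu=0$ on $B_2$.

Place outer gates on a fine square lattice inside $D\setminus\overline B_2$, with radius one fifth of the spacing. Move the mass of $\nu$ to the nearest gate and spread it uniformly there, obtaining $m^o$. The density $\nu-m^o$ is bounded and has mean zero. It tends weakly to zero with the spacing, uniformly in $n$. By Rellich's theorem it tends to zero in $W^{1,p'}(D\setminus\overline B_2)^*$. Hence, for any $\delta>0$, a number of outer gates depending only on $\delta$ and $D$ gives
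$$\nu-m^o=\nabla\cdot F^o,\qquad \|F^o\|_p\le\delta,\qquad F^o=0\text{ on }B_2 .$$

*Step 2: reduction.* We shall find $u=v+e$ and zero-sum vectors $q_k$ such that
$$Lu=1-m^o-\sum_km_{R_k}[aR_k^2\mathbf 1+q_k],\qquad \|\nabla e\|_*+\sup_k\frac{|q_k|}{R_k^2}\le c_*. \tag{6}$$
The constant $c_*\le1$ is chosen so that all gate volumes are non-negative and $u\asymp|x|^2$.

Inject only through the outer gates and rings $0,\dots,k-1$. By Lemma 6, the resulting state satisfies $u^{(k)}\le u$, so the vent is dry. By (2), its dry area equals the omitted volume, which is at most $CR_k^2$. Thus $C+C\log(1/\varepsilon)/n$ gates suffice.

Moreover, $u-u^{(k)}$ is a subsolution outside $B_{2R_k}$. By the maximum principle it is at most $CR_k^2$ there. Hence there is a constant $C_*\ge2$ such that
$$u^{(k)}>0\quad\text{on }\{|x|\ge C_*R_k\}. \tag{7}$$

*Step 3: the offline controller.* We construct a linear map $F\mapsto(e,(q_k))$ satisfying
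$$\Delta e=\nabla\cdot F-\sum_km_{R_k}[q_k],\qquad \|\nabla e\|_*+\sup_k|q_k|/R_k^2\le Cn\|F\|_* . \tag{8}$$
Let $\|F\|_*=1$ and $r_i=2^{1-i}R_0$. Split $F$ into its restriction $F_0$ to $\{|x|>r_0\}$ and its restrictions $F_i$ to $\{r_i<|x|\le2r_i\}$, $i\ge1$.

The solution of $\Delta e_i=\nabla\cdot F_i$ is harmonic in $B_{r_i}$ and satisfies $\|\nabla e_i\|_p\le Cr_i^{1+2/p}$. Thus $|\nabla e_i(0)|\le Cr_i$ and $|\nabla^2e_i(0)|\le C$. By Lemma 9 we can cancel the gradient using ring $0$, with volumes $O(r_i)$. We cancel the Hessian using the largest ring of radius $R(i)\le r_i$, with volumes $O(R(i)^2)$.

The corrected function $E_i$ satisfies
$$[\nabla E_i]_r\le C\begin{cases}r_i/r,&r\ge r_i/4,\\ 1,&R(i)/4\le r\le r_i/4,\\ r/R(i),&r\le R(i)/4.\end{cases}$$
These bounds follow from the $L^p$ estimates and interior estimates for harmonic functions. The second uses the cancellation of the gradient, and the third that of the whole jet.

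Each ring equals $R(i)$ for at most $n+1$ indices. Among the indices with $r_i>4r$, at most one ring of radius $\le4r$ occurs. Summing over $i$ therefore proves (8). For $F^o$ only the term $i=0$ is present, so the bound is $C\delta$, without the factor $n$.

The equation in (6) is (8) with $F=(I-K)\nabla(v+e)+F^o$. Take $\delta$ small and $n=\lfloor c/\eta\rfloor$ with $c$ small. The contraction principle gives (6), and the offline bound follows.

*Step 4: the online controller.* Let $K_k=K$ on $\{|x|\ge C_*R_k\}$ and $K_k=I$ elsewhere. Start from $K_{-1}=I$ and $v_{-1}=v$. Define $v_k=v_{k-1}+e_k$ by
$$\nabla\cdot(K_k\nabla e_k)=\nabla\cdot F_k-m_{R_k}[q_k],\qquad F_k=(K_{k-1}-K_k)\nabla v_{k-1},$$
with $F^o$ added to $F_0$. The field $F_k$ vanishes on $B_{2R_k}$. By Lemma 9 we may choose $q_k$ so that $J_{R_k}e_k=0$.

Put $b=4^n\eta+\delta$, and suppose that $\|\nabla(v_{k-1}-v)\|_*\le1$. For $k\ge1$, the field $F_k$ is supported in $\overline B_{C_*R_{k-1}}$. Hence $\|F_k\|_p\le CbR_k^{1+2/p}$ for every $k\ge0$. Lemma 9 and the vanishing of the jet give
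$$|q_k|\le CbR_k^2,\qquad[\nabla e_k]_r\le Cb\min(r/R_k,\,R_k/r).$$
The last bounds sum over $k$ to at most $Cb$. Choose $\delta$ small, and let $n$ be the largest integer with $4^n\eta\le\delta$. Then the induction closes, and $v_k$ converges in $W^{1,p}$ to a solution of (6). Here $n\asymp\log(1/\eta)$.

Now inject through the outer gates, then ring $0$, then ring $1$, and so on. The vector $q_k$ depends only on $K$ in $\{|x|\ge C_*R_k\}$. By (7), that region is wet before ring $k$ is used. The strategy is therefore online. ∎

## C Proof of the high-contrast obstruction

*Proof of Proposition 4.* The constant $A\ge1$ is fixed in Step 4, and $\lambda$ is large in terms of $A$. The other constants do not depend on $A$.

*Step 1: a corridor between the gates.* Let $d(x)$ be the smaller of $h$ and the distance from $x$ to the gate centres. The bound on their number gives
$$\int_{[r,2r]^2}d^{-3/2}\le Cr^2h^{-3/2}.$$
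By Fubini's theorem and the weak $(1,1)$ maximal inequality, there is $x_*\in[r,2r]^2$ such that
$$\int_{-a}^ad(x_*+se_1)^{-3/2}\,ds\le Cah^{-3/2},\qquad0<a\le r/3. \tag{9}$$

Surround each gate by the diamond $\{\|x-z_j\|_1<3\rho_j/2\}$, whose inradius exceeds $1.06\rho_j$. Wherever the line $x_*+se_1$ enters a diamond, move it vertically to the nearer of the upper and lower boundaries, going upwards in case of a tie. This produces a $1$-Lipschitz graph $\gamma(s)$.

Because the doubled discs are disjoint, $\gamma(s)$ is at distance at least $d(x_*+se_1)/25$ from every gate. Because they avoid the vent, $R=|\gamma(0)|$ lies in $[r/5,20r]$. With $b(s)=d(x_*+se_1)/30$, the corridor
$$\{\gamma(s)+y\,b(s)e_2:\ |y|<1\}$$
contains no gate. We use $(s,y)$ as coordinates on it.

*Step 2: the trap.* In this step we use $h$ as the unit of length. Let $X=4^n$, where $n=\lfloor c\log\lambda\rfloor$ with $c$ small. Define
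$$F=\frac{1+|s|}{(1-|y|)^2},\qquad S_i=\{4^i<F<2\cdot4^i\},\qquad\mathcal T=\{F\le X\}.$$
Inside the trap $\mathcal T$, set $K=\lambda I$ on $S_1,\dots,S_{n-1}$ and $K=I$ elsewhere. The shell $S_n$ surrounds $\mathcal T$.

By (9) and Hölder's inequality, $\int_{-a}^ab^{-1}\le Ca$. Since $b$ is Lipschitz, (9) also gives $b\ge cX^{-2}$ for $|s|\le2X$. On $\{2\le F\le2X\}$, the derivatives of $F$ with respect to $|s|$ and $|y|$ lie between $1$ and $CX^{3/2}$. Hence $F$ and the polar angle of $(s,y)$ are bi-Lipschitz coordinates there, with constants at most $X^C$. If the constant in $n$ is small enough, we obtain two facts.

- **(a)** For $f\in H^1(S_i)$, there is a level curve of $F$ in $S_i$ on which $f$ differs from its mean over $S_i$ by at most $\lambda^{1/100}\|\nabla f\|_{L^2(S_i)}$. This follows from the Poincaré inequality, Fubini's theorem and the one-dimensional Sobolev inequality.
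- **(b)** Every $f\in H^1(S_n)$ extends into $\mathcal T$ with $\|\nabla f\|_{L^2(\mathcal T)}\le\lambda^{1/100}\|\nabla f\|_{L^2(S_n)}$. To see this, reflect across $\{F=X\}$ and cut off to the mean value.

We may also assume $X\le\lambda^{1/100}$.

For $4^{i-1}\le|s|\le2\cdot4^{i-1}$, the shell $S_i$ occupies a fixed fraction of the corridor's width. The Cauchy–Schwarz inequality and the bound on $\int b^{-1}$ then give $|S_i|\ge c4^i$. In the same way, the core $\{F<4\}$ has area at least $c$.

For $1\le i<n$, let $\xi_i$ equal $1$ where $F\le2\cdot4^i$, equal $0$ where $F\ge4^{i+1}$, and be linear in $\log F$ in between. In the transition region,
$$K=I,\qquad 1-|y|\asymp2^{-i}\sqrt{1+|s|},\qquad|\nabla\xi_i|\le\frac C{b\,(1-|y|)} .$$
Integrating first in $y$ gives
$$\int K\nabla\xi_i\cdot\nabla\xi_i\le C2^i\int_{|s|<4^{i+1}}\frac{ds}{b(s)\sqrt{1+|s|}}\le C2^i\sum_{j=0}^{i+1}2^j\le C4^i .$$

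Let $P_i\in H^1_0(\{F<4^{i+1}\})$ solve $-LP_i=\mathbf 1_{S_i}$. Its energy equals $\int_{S_i}P_i$. Testing with $\xi_i$ and using Cauchy–Schwarz shows that this is at least $|S_i|^2/(C4^i)$. So the mean of $P_i$ over $S_i$ is at least $c$.

Poincaré's inequality across the corridor bounds the energy above by $CX$. Thus $\|\nabla P_i\|_{L^2(S_i)}^2\le CX/\lambda$. By (a), $P_i\ge c/2$ on a level curve in $S_i$. By the minimum principle, the same holds on the core.

Extend each $P_i\ge0$ by zero, so that $-LP_i\le\mathbf 1_{S_i}$, and put $P=\sum_{i<n}P_i$. In the original units, $P$ vanishes outside $\mathcal T$ and
$$-LP\le1,\qquad P\ge c_1h^2\log\lambda\ \text{ on a core of area at least }ch^2 . \tag{10}$$

*Step 3: the horn.* In this step we use $R$ as the unit of length, and rotate so that $\gamma(0)=(1,0)$. Put
$$\ell=\frac{10}{\log\lambda},\qquad W=\lambda^{-1/10},\qquad t_*=\frac1{\lambda\log\lambda},$$
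$$H=\{-\ell<x_1<1+W,\ |x_2|<We^{(x_1-1)/\ell}\}.$$
The half-width of $H$ at the vent is $\lambda^{-1/5}$. Its mouth $H_0=H\cap\{x_1>1-W\}$ is uniformly bi-Lipschitz to a square of side $2W$. The set $\mathcal T\cup S_n$ has diameter at most $CXh=o(W)$ and lies at the centre of the mouth. Complete the preform by setting $K=\lambda I$ on $\Sigma=H\setminus\mathcal T$ and $K=I$ outside $H$.

Consider any state with $u(0)=0$. We claim that, for a constant $M$,
$$u\le Mt_*\quad\text{on some level curve of }F\text{ in }S_n. \tag{11}$$

Suppose not. For $k\le Mt_*$, the function $f=(k-u)_+$ then vanishes somewhere on every such curve. By (a), its mean over $S_n$ is at most $\lambda^{1/100}\|\nabla f\|_{L^2(\Sigma)}$.

Extend $f|_\Sigma$ into $\mathcal T$ by (b). We have $W^2/|S_n|\le C\lambda$. The Sobolev–Poincaré inequality on $H_0$ with exponent $100$ therefore shows that the means over $H_0$ and $S_n$ differ by at most $C\lambda^{1/50}\|\nabla f\|_{L^2(\Sigma)}$. Hence
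$$\int_{H_0\cap\Sigma}f^2\le CW^2\lambda^{1/25}\int_\Sigma|\nabla f|^2 .$$

For a function of one variable, integration by parts gives
$$\int_{-\ell}^{a}g^2e^{s/\ell}ds\le2\ell\,g(a)^2e^{a/\ell}+4\ell^2\int_{-\ell}^{a}(g')^2e^{s/\ell}ds .$$
Apply this along the curves $x_2=yWe^{(x_1-1)/\ell}$. Integrate over $|y|<1$ and average over $a\in(1-W,1-W/2)$. The endpoint term contributes at most $C(\ell/W)\int_{H_0\cap\Sigma}f^2$. Since $W\lambda^{1/25}\le\ell$, we conclude that
$$\int_\Sigma f^2\le C\ell^2\int_\Sigma|\nabla f|^2 . \tag{12}$$

Now test $Lu\le1$ with $\xi^2(k-u)_+$, where $\xi=(1-\operatorname{dist}(\cdot,H)/\sqrt{t_*})_+$. The trap and the layer where $\nabla\xi\ne0$ have area at most $C\sqrt{t_*}$, and $K=I$ in the layer. Thus
$$\lambda\int_\Sigma|\nabla f|^2\le\int_\Sigma f+CM^2t_*^{3/2}.$$
By (12), the function $E(k)=\int_\Sigma(k-u)_+^2$ satisfies
$$E'(k)\ge\frac{c_2\log\lambda}{t_*}E(k)-CM^2t_*^{3/2},\qquad k\le Mt_* , \tag{13}$$
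where $c_2$ does not depend on $M$.

On the disc of radius $\lambda^{-1/5}/2$ about the vent, $\Delta u\le1/\lambda$. Since $u(0)=0$, the mean of $u$ over this disc is at most $\lambda^{-7/5}\le t_*/4$. Hence $E(t_*)\ge ct_*^2\lambda^{-2/5}$.

Because $\sqrt{t_*}\le\lambda^{-1/2}$, the first term on the right of (13) is at least twice the second for $k\ge t_*$. With $M=1+2/c_2$, integration gives $E(Mt_*)\ge ct_*^2\lambda^{3/5}$. This contradicts $E(Mt_*)\le M^2t_*^2|H|$ and proves (11).

*Step 4: the dry area.* Return to the original units and choose $A\ge800M/c_1$. Since $R\le20r$, (11) gives $u\le k_0:=\frac12c_1h^2\log\lambda$ on a curve surrounding $\mathcal T$.

Inside that curve there are no gates, so $L(u+P)\ge\psi-1$. The function $g=(u+P-k_0)_+$ vanishes on the curve. Testing with $g$ and using Poincaré's inequality across the corridor gives
$$\|g\|_2^2\le Ch^2\|\nabla g\|_2^2\le Ch^2\int(1-\psi)g\le Ch^2\Psi^{1/2}\|g\|_2 .$$
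By (10), $\|g\|_2\ge ch^3$. Hence $\Psi\ge ch^2$. ∎

## D Proof of the low-contrast obstructions

We use two standard estimates for states with $K\in\mathcal K_2$ and a dry vent. First, $Lu\le1$ and the weak Harnack inequality [14, Theorem 8.18] give
$$\int_{B_s}u\le Cs^4\qquad\text{whenever }B_{4s}\subset D . \tag{14}$$
By local boundedness, it follows that $u(x)\le C|x|^2$ if $x$ lies in such a disc $B_{s/2}$ and $B(x,|x|/2)$ contains no gate.

Second, let $B$ be a gate-free disc of radius $s$ on which $|\nabla K|\le C/s$, and suppose that $\Psi\le cs^2$. Testing (1) with a bump function $\zeta$ gives $cs^2\le\int\psi\zeta=\int uL\zeta$. Hence
$$\int_Bu\ge cs^4. \tag{15}$$

We also note that $\psi=\mathbf 1_{\{u>0\}}$ a.e. in any gate-free region where $K$ is smooth, since $u\in H^2_{\rm loc}$ there.

Part (i) uses the familiar resonance between a perturbation of degree zero and quadratic harmonics. Blank [19] studied related effects of non-Dini data on the obstacle problem.

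*Proof of Proposition 5(i).* We may assume that $r_2/r_1$ is large. Let $\varphi=\chi(r)r^{-2}\cos2\theta$, where $\chi$ is a cut-off supported in $(r_1,r_2)$ and equal to one on $[2r_1,r_2/2]$. Since $\int\varphi=0$, the terminal state satisfies
$$\Big|\int uL\varphi\Big|=\Big|\int(1-\psi)\varphi\Big|\le\Psi/r_1^2\le1 .$$
By (14), the two cut-off regions contribute $O(1)$. Between them,
$$L\varphi=2\eta r^{-4}\sin^22\theta\ge0 .$$
By (15), each dyadic annulus between $Cr_1$ and $r_2/2$ contributes at least $c\eta$. There are therefore at most $C/\eta$ of them. ∎

*Proof of Proposition 5(ii).* Put $s=\eta^B$ and $\vartheta=\eta^A$. We fix $B$ in Step 3, then take $A$ large in terms of $B$, and finally take $\eta$ small.

Suppose that $r_2/r_1\ge\vartheta^{-2}$. After rescaling, no gate meets $\{\vartheta<r<1/\vartheta\}$, and the tolerance is at most $\vartheta^2$.

Let $\alpha=1+\eta/10$, and let $K$ have radial eigenvalue $1$ and tangential eigenvalue $\alpha^2$. Then
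$$L=\partial_r^2+r^{-1}\partial_r+\alpha^2r^{-2}\partial_\theta^2 .$$
Run the strategy on $K$. Write $(u_t,\psi_t)$ for its states and $(u,\psi)$ for the terminal state. By (14) and interior estimates, $u_t\le Cr^2$ and $|\nabla u_t|\le Cr$ for $2\vartheta\le r\le1/(2\vartheta)$.

*Step 1: the terminal profile.* Let $e\in H^1_0(B_{1/\vartheta})$ solve $-Le=1-\psi$. The $L^{16/15}$–$L^\infty$ estimate [16] gives
$$\|e\|_\infty\le C\vartheta^{-1/8}\Psi^{15/16}\le C\vartheta^{7/4}.$$
In the annulus, $u-r^2/4-e$ is $L$-harmonic. It therefore has the form
$$a_0+b_0\log(r/\vartheta)+\sum_{l\ne0}\big(a_lr^{\alpha|l|}+b_lr^{-\alpha|l|}\big)\exp(il\theta).$$
Its values on $r=2\vartheta$ and $r=4\vartheta$ give
$$|a_0|+|b_0|\le C\vartheta^{7/4},\qquad|a_{\pm1}|\le C\vartheta^{7/4-\alpha},\qquad|b_l|\le C\vartheta^{7/4}(2\vartheta)^{\alpha|l|}.$$
Its values on $r=1/(2\vartheta)$ give $|a_l|\le C\vartheta^{-2}(2\vartheta)^{\alpha|l|}$. Hence, for $4\vartheta\le r\le8$,
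$$u=Q+O(\vartheta^{1/2}),\qquad Q=\tfrac14r^2+a\,r^{2\alpha}\cos(2\theta-\theta_0),\qquad LQ=1 .$$

Since $u\ge0$ on $r=8$, we have $|a|\le\frac148^{2-2\alpha}+C\vartheta^{1/2}$. It follows that
$$c\eta r^2\le Q\le Cr^2,\qquad|\nabla^2Q|\le C\qquad\text{on }B_4 .$$
Taylor's formula for the non-negative function $Q$ then gives $K\nabla Q\cdot\nabla Q\le Q/\kappa$ on $B_1$, with an absolute constant $\kappa\in(0,1/2]$.

*Step 2: a late time at which the centre is still dry.* The function $u$ is positive on $\{s\le r\le1\}$. By Lemma 6, there is a last time $t$ at which $u_t$ has a zero $x_*$ in this annulus. At later times the annulus is saturated, so by continuity $Lu_t=1$ in its interior. Thus $w=u-u_t$ is non-negative and $L$-harmonic there.

We have $w(x_*)\ge c\eta|x_*|^2$. By the gradient bound, the mean of $w$ on the circle through $x_*$ is at least $c\eta^2s^2$. The circular means of $w$ are non-negative and affine in $\log r$. The mean at $r=2s$ is therefore at least $c\eta^2s^2/\log(1/s)$. Harnack's inequality gives
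$$w\ge\eta^3s^2\quad\text{on }r=2s. \tag{16}$$

Let $Q_0=c\eta^{3/\kappa}s^2$. Define a continuous function $g$ by $g(z)=0$ for $z\le Q_0$ and $g'(z)=1-(Q_0/z)^\kappa$ for $z>Q_0$. Then
$$L(g(Q))=g'(Q)+g''(Q)\,K\nabla Q\cdot\nabla Q\le1 .$$
On $r=2s$ we also have $Q-g(Q)\le2Q_0^\kappa Q^{1-\kappa}\le\eta^3s^2$, if the constant in $Q_0$ is small.

By (16), $u_t\le g(Q)+C\vartheta^{1/2}$ on $r=2s$. The same bound holds on $r=4\vartheta$, and hence between these circles by comparison.

Put $\rho=\eta^{2/\kappa}s$. On $B_{2\rho}$ we have $Q\le Q_0$, so $u_t\le C\vartheta^{1/2}$ for $4\vartheta\le r\le2\rho$. Apply Lemma 7 on the discs $B(x,|x|/2)$. With $\vartheta_1=\vartheta^{1/5}$, it gives
$$u_t=\psi_t=0\quad\text{on }\{\vartheta_1\le r\le\rho\}. \tag{17}$$

*Step 3: changing the dry preform.* Let $\varphi_0=r^{-\alpha}\cos\theta$, which is $L$-harmonic. Choose a smooth non-decreasing $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
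$$\beta=\zeta(r/\vartheta_1)\,\zeta(\rho^\alpha\varphi_0),\qquad K'=(1+\eta\beta/10)K\in\mathcal K_{1+\eta}.$$
The function $\beta$ is supported in the dry annulus (17). The strategy therefore treats $K$ and $K'$ identically up to time $t$, and produces the same state at that time. Its terminal state $(u',\psi')$ for $K'$ satisfies $u'\ge u_t$.

Consequently, $u'-u_t$ is also non-negative and $L$-harmonic on $\{s<r<1\}$. Both it and $w$ are at most $Cs^2$ on $r=2s$. Their circular means are non-negative and affine in $\log r$, so
$$\int_{1/2<r<1}|u'-u|\le Cs^2\log(1/s). \tag{18}$$

Let $\varphi=\chi(r)\varphi_0$, where $\chi$ is a cut-off supported in $(\vartheta_1/2,1)$ and equal to one on $[\vartheta_1,1/2]$. Testing both terminal equations with $\varphi$ and subtracting gives
$$\frac\eta{10}\int u'\,\nabla\beta\cdot K\nabla\varphi_0=\int(\psi'-\psi)\varphi-\int(u'-u)L\varphi .$$
By (14), (18) and the bound on the dry areas, the right side is at most $Cs^2\log(1/s)+C\vartheta_1^{2-\alpha}$.

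On the left, the derivative of $\zeta(r/\vartheta_1)$ contributes $O(\vartheta_1^{2-\alpha})$. The remaining part of $\nabla\beta\cdot K\nabla\varphi_0$ is
$$\zeta(r/\vartheta_1)\,\rho^\alpha\zeta'(\rho^\alpha\varphi_0)\,K\nabla\varphi_0\cdot\nabla\varphi_0 .$$
This is non-negative everywhere. It is at least $c\rho^{-\alpha-2}$ on a disc of radius $c\rho$ whose distance from the vent is comparable to $\rho$. Applying (15) on that disc yields
$$c\eta\rho\le c\eta\rho^{2-\alpha}\le Cs^2\log(1/s)+C\vartheta_1^{2-\alpha}.$$

Choose $B=2+2/\kappa$, so that $\eta\rho=s^2/\eta$. Take $A$ so large that $\vartheta_1^{2-\alpha}\le s^2$. The last inequality becomes $1/\eta\le C\log(1/\eta)$, which is false for small $\eta$. Hence $r_2/r_1<\eta^{-2A}$. ∎
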